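# Two Thresholds for the Indirect Elicitability of Smoothed Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modal midpoint minimizes an expected loss, yet it cannot be computed from any finite-dimensional identifiable property. We determine how far this impossibility extends to a standard family of smooth radial losses, which includes the Gaussian window and the Student location likelihood. We consider smooth densities supported in a ball of radius $A$ in $\mathbb R^d$, $d\ge2$, whose expected loss has a unique minimizer. There are two explicit thresholds $A_1<A_2$. The identifiable elicitation complexity of the minimizer is $d$ for $A\le A_1$ and infinite for $A>A_1$. Its identification complexity is finite for $A<A_2$ and infinite for $A>A_2$; the case $A=A_2$ remains open. For the standard Gaussian window the thresholds are $1$ and $\sqrt2$. Between the thresholds, a property is elicitable and is determined by finitely many moment equations, but no finite-dimensional property determining it is both elicitable and identifiable.

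## 1 Introduction

A statistical functional is usually specified in one of two ways. It may be the minimizer of an expected loss, in which case it is *elicitable*, or the solution of a system of moment equations, in which case it is *identifiable*. When a functional lacks one of these descriptions, one can try to compute it from a larger functional that has both. The least dimension of such an intermediate functional is the identifiable elicitation complexity (Lambert et al. 2008; Frongillo and Kash 2021). Asking only for moment equations gives the identification complexity.

The mode is not elicitable (Heinrich 2014), even among continuous densities with one local maximum (Heinrich-Mertsching and Fissler 2022). Dearborn and Frongillo (2020) showed that both complexities are infinite for the mode, including for Gaussian mixtures. They proved the same for the modal midpoint, which is elicitable. Their proofs bound identification complexity, and they defeat $k$ equations with more than $k$ well-separated bumps. This leaves two questions. Does the impossibility persist for a smooth window when the outcomes have no room for separated bumps? And for an elicitable functional, is infinite identification complexity the only obstruction?

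We answer both questions for a family of smooth losses in dimension $d\ge2$. Identifiable elicitation becomes impossible as soon as the radius of the outcome ball exceeds the distance at which the influence of an observation peaks. Identification remains possible up to a strictly larger radius, which we also determine. For the Student likelihood it is possible on every ball. Our lower bounds assume no continuity of the intermediate property, its loss, its identification function, or the link.

The closest separation we know of is due to Jia (2026): the $n$th central moment has identification complexity at most $2$ and identifiable elicitation complexity $n$. That gap is finite for each target, and the targets are not elicitable. Here the gap is infinite for a single target, which is itself elicited by an analytic loss. We borrow Jia's convex-analytic setup, but our obstruction lies on a thin, curved set of distributions and needs a different argument.

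## 2 Setting

A *property* is a map $\Gamma$ defined on a class $\mathcal P$ of distributions. Losses and identification functions are assumed integrable in the outcome under every member of $\mathcal P$.

**Definition 1 (Elicitation and identification).** A property $\hat\Gamma$ with range $\mathcal R\subseteq\mathbb R^k$ is *elicitable* if some loss $\hat L$ satisfies $\{\hat\Gamma(P)\}=\operatorname{argmin}_{r\in\mathcal R}E_P\hat L(r,Y)$ for all $P\in\mathcal P$. It is *identifiable* if some $\mathbb R^k$-valued function $V$ satisfies
$$E_PV(r,Y)=0\iff\hat\Gamma(P)=r\qquad(P\in\mathcal P,\ r\in\mathcal R).$$

**Definition 2 (Complexity).** The identification complexity $\operatorname{iden}(\Gamma)$ is the least $k$ such that $\Gamma=f\circ\hat\Gamma$ for some link $f$ and some identifiable $\hat\Gamma:\mathcal P\to\mathbb R^k$. The identifiable elicitation complexity $\operatorname{elic}(\Gamma)$ is the least such $k$ when $\hat\Gamma$ must also be elicitable. Each is infinite if no $k$ works.

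These are the notions used by Dearborn and Frongillo (2020). Reports may be labeled arbitrarily, so $k$ effectively counts equations.

We study the following losses, which belong to the family of Barron (2019). For $\beta\in(\frac12,\infty]$, let
$$L(x,y)=\frac12\int_0^{|x-y|^2}w(s)\,ds,\qquad w(s)=\Big(1+\frac{s}{2\beta}\Big)^{-\beta},$$
with $w(s)=e^{-s/2}$ when $\beta=\infty$. Let $A_1$ and $A_2$ be the maximizers over $t>0$ of the influence $t\,w(t^2)$ and of $t^2w(t^2)$:
$$A_1^2=\frac{2\beta}{2\beta-1},\qquad A_2^2=\frac{2\beta}{\beta-1}.$$
We set $A_2=\infty$ when $\beta\le1$.

| Loss | $\beta$ | $L$ at distance $t$ | $A_1$ | $A_2$ |
|---|---|---|---|---|
| Gaussian window | $\infty$ | $1-e^{-t^2/2}$ | $1$ | $\sqrt2$ |
| Geman–McClure | $2$ | $2t^2/(4+t^2)$ | $2/\sqrt3$ | $2$ |
| Student | $1$ | $\log(1+t^2/2)$ | $\sqrt2$ | $\infty$ |

Write $R_P(x)=E_PL(x,Y)$ for the risk, and extend this notation linearly to signed densities. Let $B$ be the closed ball of radius $A>0$ about the origin. Let $\mathcal P_A$ consist of the smooth densities on $\mathbb R^d$ that are supported in $B$ and whose risk has a unique minimizer. We call this minimizer the *smoothed mode* $\Gamma_\beta(P)$. In particular, $\Gamma_\infty(P)$ is the mode of the Gaussian mixture with mixing distribution $P$. All complexities below are relative to $\mathcal P_A$.

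Both thresholds come from one calculation. The function $\kappa(s)=-sw'(s)/w(s)$ equals $\beta s/(2\beta+s)$, or $s/2$ when $\beta=\infty$. It is concave and strictly increasing, with $\kappa(A_1^2)=\frac12$, and $\kappa(A^2)<1$ exactly when $A<A_2$.

Let $P$ be any distribution on $B$, and let $x$ be a critical point of $R_P$. Write $E_x$ for expectation under the distribution proportional to $w(|x-y|^2)P(dy)$. Then $x=E_xY$, so $x$ lies in the convex hull of the support. Differentiating twice gives
$$\nabla^2R_P(x)=E_P\big[w(|x-Y|^2)\big]\,(I-2M),\qquad M=E_x\Big[\kappa(|x-Y|^2)\frac{(x-Y)(x-Y)^\top}{|x-Y|^2}\Big].$$
The matrix $M$ is positive semidefinite, and Jensen's inequality yields
$$\operatorname{tr}M\le\kappa\big(E_x|Y|^2-|x|^2\big)\le\kappa(A^2).\tag{1}$$
Thus the Hessian has no nonpositive eigenvalue when $A<A_1$, and at most one when $A<A_2$.

## 3 Impossibility

We begin with two lemmas on perturbations of a density. For a closed ball $K$ of positive radius, let $E_K$ be the space of smooth functions supported in $K$ with integral zero.

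**Lemma 1.** *For every $n$, the functions $R_g$, $g\in E_K$, are dense in $C^n(B)$.*

*Proof.* Suppose a continuous functional $T$ on $C^n(B)$ annihilates them. Regard $T$ as a compactly supported Schwartz distribution, and $L$ as a function of $x-y$. Then $T*L$ is constant on $K$. It is analytic, so $T*\partial_1L=0$ everywhere.

Now $\partial_1L(x)=x_1w(|x|^2)$, and $w(|x|^2)$ is a positive mixture of centered Gaussians. Away from the origin, the Fourier transform of $\partial_1L$ is therefore a smooth function vanishing only on a hyperplane. Hence $\hat T=0$, and the Hahn–Banach theorem gives density. ∎

It follows that linearly independent functionals on $C^n(B)$ remain independent on $E_K$. An approximation by $R_g$ can therefore match finitely many derivative values exactly.

Suppose $\Gamma_\beta=f\circ\hat\Gamma$, where $V$ identifies $\hat\Gamma:\mathcal P_A\to\mathbb R^k$. For $p\in\mathcal P_A$ positive on $K$, define
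$$N_p=\Big\{g\in E_K:\int V(\hat\Gamma(p),y)\,g(y)\,dy=0\Big\}.$$
This is a closed subspace of codimension at most $k$. Like Dearborn and Frongillo (2020) and Finocchiaro et al. (2021), we perturb within this kernel. Some care is needed because distributions with tied minimizers lie outside $\mathcal P_A$.

**Lemma 2.** *Let $r=\Gamma_\beta(p)$. For each $g\in N_p$ there is a constant $C$ such that*
$$|R_g(x)-R_g(r)|\le C\,\big(R_p(x)-R_p(r)\big)\quad\text{for all }x.$$

*Proof.* By Lemma 1, the finitely supported measures on $B$ that annihilate all $R_g$, $g\in N_p$, form a space of dimension at most $k$. They are therefore supported on one finite set $X$.

The map $g\mapsto\min_BR_{p+g}$ is concave and continuous on the separable Fréchet space $N_p$. By Mazur's theorem it is Gateaux differentiable on a dense set. At a point of differentiability, any two minimizers $x,x'$ give the same derivative, so $\delta_x-\delta_{x'}$ is one of the annihilating measures. If such a $g$ is small, then either the minimizers of $R_{p+g}$ lie in $X$, or $p+g\in\mathcal P_A$ and its minimizer is $r$.

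By continuity, every small $g\in N_p$ leaves a minimizer in $X\cup\{r\}$. Points of $X\setminus\{r\}$ are strictly worse than $r$ under $p$, so $r$ is a minimizer for all sufficiently small $g\in N_p$. Applying this to $\pm g/C$ proves the claim. ∎

**Theorem 1.** *Let $d\ge2$ and $\beta\in(\frac12,\infty]$. If $A\le A_1$, then $\operatorname{elic}(\Gamma_\beta)=\operatorname{iden}(\Gamma_\beta)=d$. If $A>A_1$, then $\operatorname{elic}(\Gamma_\beta)=\infty$.*

The proof is in Appendix A, and we describe its idea here. Once $A>A_1$, the risk can have a minimum at $x$ that is quartic in one direction $v$ and quadratic in the others. By Lemma 2, any identifiable intermediate property must then reveal $v$ as well as $x$.

Suppose this property also has a loss. We transport supporting hyperplanes of its Bayes risk along paths of pairs $(x,v)$. The paths are staircases, and $v$ turns at each corner. The transported state is finite-dimensional, so the Borsuk–Ulam theorem gives two different staircases with the same final state. Comparing them near a corner that lies on only one shows that the loss fails to distinguish the two directions used there. This is the contradiction.

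The staircases need two dimensions, and the hypothesis $d\ge2$ cannot be dropped.

**Proposition 1.** *For $d=1$ and the Gaussian window, $\operatorname{elic}(\Gamma_\infty)$ is finite for every $A$.*

## 4 Implications for Identification

One might expect to prove Theorem 1 by bounding identification complexity, as was done for the modal midpoint. The next result locates the radius beyond which that approach works.

**Theorem 2.** *Let $d\ge2$ and $\beta\in(\frac12,\infty]$. Then $\operatorname{iden}(\Gamma_\beta)$ is finite if $A<A_2$ and infinite if $A>A_2$.*

Above $A_2$, a distribution concentrated near a circle has a whole circle of minimizers. Below $A_2$, inequality (1) rules out critical points of index two, and Morse theory then rules out closed curves of minimizers. The minimizers are isolated even as complex critical points, which allows a bounded number of equations to locate them. See Appendix A for the details.

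Rescaling the case $\beta=1$ gives a statement about maximum likelihood.

**Corollary 1.** *Fix $\nu>0$ and $d\ge2$. Consider the Student location functional*
$$P\mapsto\operatorname{argmin}_xE_P\log\big(1+|x-Y|^2/\nu\big)$$
*on the smooth densities supported in $B$ for which the minimizer is unique. Its identification complexity is finite for every $A$. Its identifiable elicitation complexity is infinite exactly when $A>\sqrt\nu$.*

## 5 Discussion

For the Gaussian window in dimension at least two, impossibility needs only a ball of radius slightly more than one bandwidth. It can also occur when finitely many moment equations suffice. Thus the two complexities can differ infinitely even for an elicitable property.

We have not determined the identification complexity at $A=A_2$. Below $A_2$ our bound comes from compactness, so it gives no explicit number of equations. The constructions in Theorem 2 and Proposition 1 also label their reports arbitrarily. It would be interesting to know whether continuous intermediate properties exist in those cases.

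## A Omitted Proofs

### Proof of Theorem 1

Suppose $A\le A_1$ and $P\in\mathcal P_A$. Since $P$ has a density, $E_x|Y|^2<A^2$. By (1), every critical point is a nondegenerate local minimum. The gradient points outward on a large sphere, so it has degree one there and exactly one zero inside. Hence $\nabla_xL$ identifies $\Gamma_\beta$, and $\operatorname{elic}(\Gamma_\beta)\le d$.

Conversely, Lemma 2 gives $\nabla R_g(r)=0$ on $N_p$. These are $d$ independent conditions, so $\operatorname{iden}(\Gamma_\beta)\ge d$.

Now let $A>A_1$. Suppose that $\Gamma_\beta=f\circ\hat\Gamma$, where $\hat\Gamma:\mathcal P_A\to\mathbb R^k$ is identified by $V$ and elicited by $\hat L$.

**Step 1: Quartic minima.** For $u=(x,\theta)\in\mathbb R^d\times\mathbb R$, put $v=(\cos\theta,\sin\theta,0,\dots,0)$ and
$$\Lambda_u\psi=\big(\nabla\psi(x),\ \nabla\partial_v\psi(x),\ \partial_v^3\psi(x)\big)\in\mathbb R^{2d+1}.$$
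For a signed density $g$ we abbreviate $\Lambda_uR_g$ to $\Lambda_ug$.

Let $P_0$ place mass $\frac12$ at each of $(\pm A_1,0,\dots,0)$. Writing $L(x,y)=h(|x-y|)$, we have
$$h''(t)=W(t)\Big(1-\frac{t^2}{A_1^2}\Big),\qquad W(t)=\frac{w(t^2)}{1+t^2/(2\beta)},\qquad h''''(A_1)=\frac{2W(A_1)}{A_1^2}\Big(1+\frac2\beta\Big)>0.$$
The risk $R_{P_0}$ is even in each coordinate. Its Hessian at $0$ is a positive multiple of $\operatorname{diag}(0,1,\dots,1)$, and $\partial_1^4R_{P_0}(0)=h''''(A_1)$. So $0$ is a strict local minimum.

Any other critical point would lie on the first axis and be a strict local minimum, by the first inequality in (1). Between it and $0$ there would be a critical point that is not a strict local minimum, which is impossible. Consequently, on any bounded set there is $c_0>0$ with
$$R_{P_0}(x)-R_{P_0}(0)\ge c_0\,(x_1^4+x_2^2+\dots+x_d^2).$$

This bound is stable. Suppose $u$ is near $0$, the risk $R_q$ is near $R_{P_0}$ in $C^4(B)$, and $\Lambda_uq=0$. Then
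$$R_q(x+tv+\omega)-R_q(x)\asymp t^4+|\omega|^2\qquad(\omega\perp v,\ x+tv+\omega\in B).\tag{2}$$
To see this, subtract the copy of $R_{P_0}$ moved rigidly to position $x$ and direction $v$. The difference is small in $C^4$, and its Taylor expansion has no terms in $t,\omega,t^2,t\omega,t^3$. All other nonconstant terms, and the remainder, are bounded by a small multiple of $t^4+|\omega|^2$.

Replace the atoms of $P_0$ by narrow radial bumps centered at $(\pm a,0,\dots,0)$. Since $h''$ changes sign at $A_1$, we can choose $a$ near $A_1$ so that the resulting density $p_0$ has $\partial_1^2R_{p_0}(0)=0$. Symmetry then gives $\Lambda_0p_0=0$.

Fix a ball $K$ on which $p_0>0$, and write $E=E_K$. Set
$$U=\{p_0+g:g\in E,\ \|g\|_\infty<\varepsilon_0\},\qquad Z_u=\{q\in U:\Lambda_uq=0\}.$$
Take the bumps narrow enough, $\varepsilon_0$ small enough, and $u$ in a small enough open neighborhood $\mathcal U$ of $0$. Then $U$ consists of smooth densities supported in $B$, and (2) holds on $Z_u$. In particular $Z_u\subseteq\mathcal P_A$, and for $q\in Z_u$ the Hessian $\nabla^2R_q(x)$ has kernel exactly $\mathbb Rv$. Lemma 2 and (2) give
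$$N_q\subseteq\ker\Lambda_u\qquad(q\in Z_u),\tag{3}$$
where the kernel is taken in $E$.

**Step 2: The Bayes risk.** This step and the next adapt Jia (2026, Lemmas 5–7) to the sets $Z_u$; see also Frongillo and Kash (2021). Define the convex function
$$G(q)=\sup_r\Big(-\int\hat L(r,y)\,q(y)\,dy\Big),\qquad q\in U.$$

We first check that $G$ is finite. By Lemma 1, choose $g_1,\dots,g_d\in E$ such that $x\mapsto(R_{g_i}(x))_i$ is $C^1$-close to the identity, hence injective on $B$. On a finite-dimensional slice of $U$ containing these directions, $q\mapsto\min R_q$ is differentiable almost everywhere. At such points the minimizer is unique, so $G$ is finite there. By convexity, $G$ is finite on $U$ and locally Lipschitz on each finite-dimensional slice.

*Claim 1. If $G$ is affine on a segment in $U\cap\mathcal P_A$, then $\hat\Gamma$ is constant on that segment.*

Indeed, the report of the midpoint gives an affine minorant of $G$ that touches $G$ at the midpoint. It touches along the whole segment, and optimal reports are unique.

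For $q\in Z_u$ and $g\in\ker\Lambda_u$, it follows that $g\in N_q$ if and only if $G$ is affine on $(q+\mathbb Rg)\cap U$. This relation is therefore preserved under limits of $(u,q,g)$ in finite dimensions, provided the limit has $u\in\mathcal U$ and $q\in U$. We refer to this fact as *closedness*.

**Step 3: Coordinates.** Choose $u_*\in\mathcal U$ and $p_*\in Z_{u_*}$ to maximize the codimension of $N_{p_*}$ in $\ker\Lambda_{u_*}$. Call this codimension $j\le k$, and let $b_1,\dots,b_j$ be a basis of a complement. Choose $e_1,\dots,e_{2d+1}\in E$ whose images under $\Lambda_{u_*}$ form a basis of $\mathbb R^{2d+1}$.

For $u$ near $u_*$, define $c(u,\psi)\in\mathbb R^{2d+1}$ by
$$\Lambda_u\psi=\sum_ic_i(u,\psi)\,\Lambda_ue_i.$$
Write $c(u,g)=c(u,R_g)$, and set
$$\pi_ug=g-c(u,g)\cdot e,\qquad p(u,z)=\pi_u(p_*+z\cdot b)\quad(z\in\mathbb R^j).$$

By closedness, there is $\tau>0$ such that on $D=\{|u-u_*|\le\tau,\ |z|\le\tau\}$ we have $p(u,z)\in Z_u$ and the vectors $\pi_ub_i$ are independent modulo $N_{p(u,z)}$. By maximality of $j$, each $g\in E$ has a unique $z'=z'(u,z,g)$ with
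$$\pi_u(g+z'\cdot b)\in N_{p(u,z)}.\tag{4}$$
For fixed $g$, the vector $z'$ is bounded on $D$. Otherwise, dividing by $|z'|$ and using closedness would contradict independence.

By Claim 1 and independence, $z\mapsto G(p(u,z))$ is strictly convex. Let $m_*$ be a subgradient of this function at $z=0$ when $u=u_*$. For $(u,m)$ in a small closed ball $\mathcal N$ about $(u_*,m_*)$, the function $G(p(u,z))-m\cdot z$ has a unique minimizer $z(u,m)$ over $|z|\le\tau$. This minimizer is continuous in $(u,m)$ and has norm at most $\tau/2$. Put $P(u,m)=p(u,z(u,m))$.

Let $E_1$ be the span of the $e_i$ and $b_i$. Consider the subgradients $\ell$ of $G$ at $P(u,m)$, within the slice $p_*+E_1$, that satisfy $\ell(\pi_ub_i)=m_i$ for all $i$. Let $\mathcal A(u,m)$ be the set of the resulting vectors $\alpha=(\ell(e_i))_i$. A subgradient on an affine subspace extends to any larger finite-dimensional slice, so $\mathcal A(u,m)$ is nonempty. The map $\mathcal A$ is bounded and convex-valued, and its graph is closed.

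**Step 4: Two staircases.** Along a piecewise linear path $u(s)$, $s\in[0,1]$, write $\dot c(u,\psi)=\frac d{ds}c(u(s),\psi)$. A *lift* of the path consists of a Lipschitz function $m(s)$ and a measurable function $\alpha(s)$ such that $m(0)=m_*$, the pair $(u,m)$ stays in $\mathcal N$, and almost everywhere
$$\alpha\in\mathcal A(u,m),\qquad\dot m_i=-\alpha\cdot\dot c(u,b_i).\tag{5}$$

Write $u_*=(x_*,\theta_1)$. For small $\delta>0$, let $\theta_2=\theta_1+\delta$, and let $v_1,v_2$ be the corresponding directions. Use the coordinates $(\xi_1,\xi_2)$ for the point $x_*+\xi_1v_1+\xi_2v_2$.

For $\zeta=(\zeta_0,\dots,\zeta_j)$ in the unit sphere $S^j$, put $\lambda_i=(i+1+\zeta_i/3)\delta$. The path $u_\zeta$ starts at $u_*$ and makes the following four moves for each $i=0,\dots,j$:

1. Move $x$ in direction $v_2$ to $(i\delta,\lambda_i)$, holding $\theta=\theta_1$.
2. Turn $\theta$ to $\theta_2$, holding $x$ fixed.
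3. Move $x$ in direction $v_1$ to $((i+1)\delta,\lambda_i)$, holding $\theta=\theta_2$.
4. Turn $\theta$ back to $\theta_1$, holding $x$ fixed.

Finally it moves in direction $v_2$ to $((j+1)\delta,(j+2)\delta)$. Each move runs at constant speed on a time interval independent of $\zeta$. All these paths have the same endpoints and length $O(\delta)$.

*Claim 2. For small $\delta$ there is $\zeta\in S^j$ such that $u^\pm=u_{\pm\zeta}$ have lifts $(m^\pm,\alpha^\pm)$ with $m^+(1)=m^-(1)$.*

By Cellina's approximate selection theorem (Aubin and Cellina 1984, Chapter 1), the properties of $\mathcal A$ give uniformly bounded Lipschitz functions $\alpha_n$ on $\mathcal N$ whose graphs lie within $1/n$ of the graph of $\mathcal A$. Solve the differential equation in (5) along $u_\zeta$ with $\alpha=\alpha_n(u,m)$. If $\delta$ is small, the solution stays in $\mathcal N$ for all $n$ and $\zeta$.

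Its final value is a continuous map $S^j\to\mathbb R^j$. By the Borsuk–Ulam theorem, this map takes the same value at some pair $\pm\zeta^{(n)}$.

Pass to a subsequence along which $\zeta^{(n)}$ converges, both solutions converge uniformly, and both functions $s\mapsto\alpha_n(u(s),m(s))$ converge weakly in $L^2$. The differential equation passes to the limit. So does the inclusion in (5), because convex combinations of the weakly convergent sequences converge almost everywhere, and $\mathcal A$ is upper semicontinuous with compact convex values. This proves Claim 2.

**Step 5: The lifts agree on every test function.** Fix $g\in E$, and let $q=p_*+\varepsilon g$ with $|\varepsilon|$ small. The function
$$\Psi_q(u,m)=\min_{|z|\le\tau}\big[G(\pi_u(q+z\cdot b))-m\cdot z\big]$$
is Lipschitz on $\mathcal N$.

*Claim 3. Along any lift, $\frac d{ds}\Psi_q(u,m)=-\alpha\cdot\dot c(u,q)$ almost everywhere.*

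Fix $(u,m)\in\mathcal N$ and $\alpha\in\mathcal A(u,m)$, with associated subgradient $\ell$. Take $z'$ from (4) at $z=z(u,m)$, and put
$$z_Q=z(u,m)+\varepsilon z',\qquad Q=\pi_u(q+z_Q\cdot b).$$
Since $z'$ is bounded, $|z_Q|\le\tau$ for small $\varepsilon$, uniformly on $\mathcal N$.

By (4), $G$ is affine on the part in $U$ of the line through $P(u,m)$ and $Q$. Any extension of $\ell$ to a subgradient on a slice containing $Q$ is therefore a subgradient at $Q$ too. Write $\Delta c(\cdot)=c(\tilde u,\cdot)-c(u,\cdot)$. For $(\tilde u,z)\in D$, the subgradient inequality reads
$$G(\pi_{\tilde u}(q+z\cdot b))\ge G(Q)+m\cdot(z-z_Q)-\alpha\cdot\Delta c(q+z\cdot b).$$
Taking $\tilde u=u$ shows that $\Psi_q(u,m)=G(Q)-m\cdot z_Q$. In general we obtain
$$\Psi_q(\tilde u,\tilde m)-\Psi_q(u,m)\ge-\alpha\cdot\Delta c(q)-\tau\sum_i\big|\tilde m_i-m_i+\alpha\cdot\Delta c(b_i)\big|.$$
Apply this at times $s$ and $\tilde s$ of a lift. By (5), the last sum is $o(|\tilde s-s|)$ for almost every $s$. Letting $\tilde s\to s$ from both sides proves Claim 3.

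The two lifts of Claim 2 have the same initial and final values of $(u,m)$. Integrating Claim 3 gives
$$\int_0^1\alpha^+\cdot\dot c(u^+,\psi)\,ds=\int_0^1\alpha^-\cdot\dot c(u^-,\psi)\,ds\tag{6}$$
for $\psi=R_q$. Subtracting the case $\varepsilon=0$ gives (6) for every $\psi=R_g$, $g\in E$. Both sides are continuous on $C^4(B)$, so by Lemma 1, equation (6) holds for every smooth $\psi$.

**Step 6: One corner.** After exchanging the paths if necessary, some $\zeta_i$ is positive. The corner $x^\circ=(i\delta,\lambda_i)$ of the path $u^+$ then lies off the spatial trace of $u^-$. From now on we drop the superscript $+$.

Let $[s_1,s_2]$ be the time interval of the turn at $x^\circ$. For $l=1,2$, write $u_l=u(s_l)$ and $P_l=P(u_l,m(s_l))=p(u_l,z_l)$. Let $F=R_{P_1}-R_{P_1}(x^\circ)$, so that $c(u_1,F)=0$.

Recenter the coordinates $\xi$ at $x^\circ$, and extend them to be independent of $x_3,\dots,x_d$. Let $\chi$ be an even, smooth, compactly supported function that equals $1$ near $0$ and is nonincreasing on $[0,\infty)$. We apply (6) to
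$$\psi_\eta=\chi_\eta F,\qquad\chi_\eta=\chi(\xi_1/\eta)\,\chi(\xi_2/\eta).$$
For small $\eta$ the right side is zero. On the left, only the turn and time intervals of length $O(\eta)$ on its two adjacent legs contribute. During the turn, $c(u,\psi_\eta)=c(u,F)$.

Near either leg, $\chi_\eta$ is constant in the direction $v$ held on that leg. So on the leg,
$$\Lambda_u\psi_\eta=\chi_\eta\Lambda_uF+\big(F\,\nabla\chi_\eta,\ \partial_vF\,\nabla\chi_\eta,\ 0\big).$$
Both $F$ and $\partial_vF$ vanish to second order at $x^\circ$ along the leg, since $\nabla F(x^\circ)=0$ and $\partial_{v_1}\partial_{v_2}F(x^\circ)=0$. The time derivative of the last term is therefore bounded uniformly in $\eta$. Hence
$$\dot c(u,\psi_\eta)=\dot\chi_\eta\,c(u_l,F)+O(1),$$
with $l=1$ on the incoming leg and $l=2$ on the outgoing leg.

The incoming leg thus contributes $O(\eta)$. On the outgoing leg, $-\dot\chi_\eta\,ds$ is a probability measure that concentrates at $s_2$. The averages of $\alpha$ against these measures have a limit point $\bar\alpha$, which lies in $\mathcal A(u_2,m(s_2))$ by upper semicontinuity and convexity. Letting $\eta\to0$ gives
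$$\int_{s_1}^{s_2}\alpha\cdot\dot c(u,F)\,ds=\bar\alpha\cdot c(u_2,F).\tag{7}$$

Let $J(s)=\Psi_{p_*}(u(s),m(s))+m(s)\cdot z_1$, so that $J(s_1)=G(P_1)$. By Claim 3 and (5),
$$\dot J=-\alpha\cdot\dot c(u,p_*+z_1\cdot b)=-\alpha\cdot\dot c(u,F).$$
The second equality holds because $P_1-p_*-z_1\cdot b$ lies in the span of the $e_i$, on which $c(u,\cdot)$ does not depend on $u$.

Let $\bar\ell$ be the subgradient at $P_2$ associated with $\bar\alpha$. We have $P_1-P_2=\pi_{u_2}((z_1-z_2)\cdot b)+c(u_2,F)\cdot e$. Using (7),
$$G(P_2)+\bar\ell(P_1-P_2)=J(s_2)+\bar\alpha\cdot c(u_2,F)=J(s_1)=G(P_1).$$
So $G$ is affine on $[P_1,P_2]$. This segment lies in $\mathcal P_A$, since both endpoint risks are uniquely minimized at $x^\circ$. Claim 1 gives $\hat\Gamma(P_1)=\hat\Gamma(P_2)$, and hence $P_2-P_1\in N_{P_1}$.

By (3), $\nabla^2R_{P_2}(x^\circ)v_1=0$. But $P_2\in Z_{u_2}$, so this Hessian has kernel $\mathbb Rv_2$, a contradiction. ∎

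### Proof of Theorem 2

**The case $A>A_2$.** Take the uniform distribution on a circle of radius $a\in(A_2,A)$ about the origin in the first coordinate plane. The minimizers of its risk lie in that plane. The origin is not among them, because the planar Laplacian there is $2w(a^2)(1-\kappa(a^2))<0$.

Convolve this distribution with a narrow radial bump. The resulting density $p$ still has a minimizer $r$ with $(r_1,r_2)\ne0$. By rotational symmetry, it has a circle $\gamma(\theta)$ of minimizers, with $\gamma(0)=r$.

Fix $n$ and a ball $K$ on which $p>0$. By Lemma 1, choose $g\in E_K$ so that $R_g$ approximates $|x-r|^{2n}$ in $C^{2n}(B)$ and matches its derivatives of order below $2n$ at $r$. For a close enough approximation,
$$\tfrac12|x-r|^{2n}\le R_g(x)\le2|x-r|^{2n}\qquad(x\in B).$$
For small $\varepsilon>0$, the density $q=p+\varepsilon g$ lies in $\mathcal P_A$ and has smoothed mode $r$. Moreover, $R_q(\gamma(\theta))-R_q(r)=O(\theta^{2n})$.

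Consider any identifiable intermediate property of dimension $k$. By Lemma 2, for every $g'\in N_q$ the derivatives of $R_{g'}\circ\gamma$ of orders $1,\dots,2n-1$ vanish at $0$. These conditions are independent, so $k\ge2n-1$. Since $n$ is arbitrary, $\operatorname{iden}(\Gamma_\beta)=\infty$.

**The case $A<A_2$.** We work with all probability measures on $B$. Their risks extend holomorphically to a common complex neighborhood of $\mathbb R^d$.

*Claim 4. Every minimizer of $R_P$ is an isolated zero of $\nabla R_P$ in $\mathbb C^d$.*

By (1), the Hessian at a minimizer is positive semidefinite of rank at least $d-1$. After a rotation, the implicit function theorem solves $\partial_2R_P=\dots=\partial_dR_P=0$ locally by a holomorphic curve that is real for real parameters. If $R_P$ is nonconstant on this curve, the complex critical point is isolated. Otherwise the nearby minimizers form an analytic arc.

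The minimizers of the second kind are exactly the non-isolated ones, so they form a compact one-dimensional manifold without boundary. Suppose it is nonempty. Then it has a component $S$, a smooth closed curve, with a closed tubular neighborhood $T$ whose boundary contains no minimizer.

Let $\tilde R$ be a Morse function obtained from $R_P$ by a small, compactly supported $C^2$ perturbation. By (1), all its critical points have index at most one. Choose a regular value $c$ with $\max_S\tilde R<c<\min_{\partial T}\tilde R$. The component of $\{\tilde R\le c\}$ containing $S$ lies in $T$. Hence $S$ is nonzero in the first homology group of this sublevel set.

Sublevel sets below $\sup L$ are compact, and a larger one contains $B$. In that set $S$ is null-homologous. But by Morse theory (Milnor 1963, §3), the larger set is obtained from the smaller, up to homotopy, by attaching cells whose dimensions are the indices of the critical points passed. Attaching cells of dimension at most one is injective on first homology. This contradiction proves Claim 4.

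For each $P$, let $\Omega_P$ be a finite union of disjoint small complex balls about its minimizers, with $\nabla R_P\ne0$ on $\partial\Omega_P$. Let $O_P$ be the set of distributions $Q$ whose minimizers all lie in the interior of $\Omega_P$ and which satisfy
$$|\nabla R_Q-\nabla R_P|<|\nabla R_P|\quad\text{on }\partial\Omega_P.$$
These sets are weakly open, so finitely many of them cover all distributions on $B$.

For a critical point $z\in\Omega_P$ of $R_Q$, let $I_{Q,z}$ be the ideal generated by $\partial_1R_Q,\dots,\partial_dR_Q$ in the ring of holomorphic germs at $z$. Its codimension is the multiplicity of the zero $z$ (Griffiths and Harris 1978, Chapter 5). Rouché's theorem in several variables (Aizenberg and Yuzhakov 1983) says that, under the displayed inequality, the two gradients have the same finite number of zeros in $\Omega_P$, counted with multiplicity. Thus
$$\sum_{z}\operatorname{codim}I_{Q,z}=\mu_P\quad\text{for every }Q\in O_P.\tag{8}$$

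There is an $N$ such that each set of distributions with prescribed moments up to degree $N$ lies in one member of the finite cover. If not, choose $Q_N$ in an offending set for each $N$. A subsequence converges weakly to some $Q$ in a member $O$ of the cover. Choose $Q_N'\notin O$ with the same moments as $Q_N$ up to degree $N$. Then $Q_N'\to Q$ along the subsequence, since polynomials are dense in $C(B)$, and this is a contradiction.

Assign one such member $O_P$ to each moment vector. Let $\hat\Gamma(Q)$ record:

- the moments of $Q$ up to degree $N$;
- the critical points $z$ of $R_Q$ in the assigned set $\Omega_P$;
- their ideals $I_{Q,z}$ and values $R_Q(z)$.

This report determines the minimizer. A distribution $Q'$ has the same report if and only if it has the same moments and satisfies
$$\partial_iR_{Q'}\in I_{Q,z},\qquad R_{Q'}(z)=R_Q(z)$$
for every $i$ and every recorded $z$. Indeed, these conditions give $I_{Q',z}\subseteq I_{Q,z}$. Equation (8) then forces equality and excludes further critical points in $\Omega_P$.

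Membership in an ideal of codimension $\mu$ consists of $\mu$ complex linear conditions on derivatives at $z$. All the conditions are therefore moment equations for $Q'$. At most $\binom{N+d}{d}+2(d+1)\max\mu_P$ real equations are needed, where the maximum is over the finite cover. Call this number $k$. There are at most continuum many reports, so we can label them injectively by points of $\mathbb R^k$. Hence $\operatorname{iden}(\Gamma_\beta)\le k$. ∎

### Proof of Proposition 1

Write $f_P=1-R_P$. For $r\in[-A,A]$ and $\lambda\in(0,1)$, define
$$H^{P,r}(x)=e^{x^2/2}\big(f_P(r)-f_P(x)\big)=f_P(r)\,e^{x^2/2}-E_Pe^{xY-Y^2/2},\qquad H_{ab}=\partial^a(\partial-\lambda)^bH.$$

For even $N$ and standard normal $Z$, we have $\partial^Ne^{x^2/2}=e^{x^2/2}E(x+Z)^N\ge(N-1)!!\,e^{x^2/2}$. Each lower derivative is bounded in absolute value by a multiple of this one. So if $\lambda$ is small and $a+b=N$,
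$$H_{ab}(x)\ge e^{x^2/2}\Big(\tfrac12e^{-2A^2}(N-1)!!-(A+1)^N\Big).$$
Fix $N$ making this positive, and then fix such a $\lambda$. By Rolle's theorem, each $H_{ab}$ with $a+b<N$ has at most $N$ zeros. Its signs near $\pm\infty$ do not depend on $P$ or $r$.

Let $\hat\Gamma(P)$ record $r=\Gamma_\infty(P)$ and the sign functions $\sigma_{ab}=\operatorname{sign}H_{ab}^{P,r}$ for $a+b<N$. We will use the identity
$$\lambda H_{ab}=H_{a+1,b}-H_{a,b+1}.$$
It shows that the sign functions at level $a+b+1$ determine the critical points of $H_{ab}$, its signs there, and its monotonicity between them. They therefore determine which intervals of monotonicity contain a zero.

*Identification.* Impose $H_{ab}^{Q,r}(x)=0$ at each zero $x$ of each $\sigma_{ab}$. These are at most $N^3$ moment equations for $Q$. All signs at level $N$ are positive. By downward induction and the preceding observation, the equations force all the sign functions of $Q$ to equal the recorded ones. In particular, $H^{Q,r}$ is nonnegative and vanishes only at $r$. So $Q$ has the same report.

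*Elicitation.* On the range of $\hat\Gamma$, use the loss
$$C\,L(r,y)-\sum_{a+b<N}\int\sigma_{ab}(x)\,H_{ab}^{\delta_y,r}(x)\,e^{-x^2}\,dx.$$
For large $C$ and any choice of signs, its expectation depends on $r$ only through a strictly negative multiple of $f_P(r)$. An optimal report must therefore have $r=\Gamma_\infty(P)$, and its signs must agree almost everywhere with those of $\hat\Gamma(P)$.

Two reports in the range that agree in this sense are equal, again by downward induction. Zeros at critical points are determined by the next level, and all other zeros are sign changes. Labeling the reports injectively in $\mathbb R^{N^3}$ completes the proof. ∎
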